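\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Deep Kantorovich--Kernel Neural Operators on the Line:\\
Total Positivity, Inverse Theorems, and Recovery of the Hidden Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper asks whether the hidden layers of a deep Kantorovich--kernel network can be recovered from what the network computes. We treat univariate networks in the diffusion limit, with drift and diffusion that are arbitrary bounded measurable functions of depth and position, the diffusion being bounded below. If the layers are standard on a half-line, then the input--output operator determines every layer up to a change of the hidden coordinates. Without drift it determines the diffusion coefficient almost everywhere. The same conclusions hold, with no normalization, if the operators between depths are observed on an arbitrarily short interval. As a consequence we prove uniqueness in the one-dimensional parabolic Calder\'on problem for bounded measurable time-dependent conductivities. The main tool is a convergent Newton interpolation formula with positive terms.
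\end{abstract}

\section{Introduction}

Iterating a positive linear operator close to the identity produces a diffusion whose coefficients are the first two moments of the kernel. This principle connects Korovkin-type approximation with semigroups and Markov processes \cite{AC,SV}. Depth and iteration have also become themes in the theory of neural network operators \cite{AR,SS}. He \cite{He} introduced the Kantorovich--kernel neural operators (KKNO), proposed to design a network by prescribing the drift $a$ and the diffusion $b$ of its layers, and associated a parabolic equation with a deep composition. In one variable the equation is
\begin{equation}\label{pde}
\partial_tu=\tfrac12\,b\,\partial_x^2u-a\,\partial_xu .
\end{equation}
All layers are alike in \cite{He}. When they are designed or trained separately, $a$ and $b$ depend on the depth $t$ as well as on $x$.

We study the converse question: does the operator computed by the network determine the moments of its layers? For generic finite networks with activation $\tanh$, the corresponding question was answered by Fefferman \cite{Fef}. In our setting the unknown $b(t,x)$ is a function of two variables, and so is the kernel of the input--output operator. The problem is nonlinear and has no surplus of data.

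Much is known when the coefficients do not depend on $t$. Spectral theory then applies, as in Krein's inverse theorem for strings \cite{DM} and in the identification of reversible diffusions from one transition operator \cite{ABJN,GHR,Nickl}. Time-dependent potentials have been recovered by means of exponential solutions, from boundary data \cite{Isakov} and, for the Schr\"odinger equation, from the initial-to-final map \cite{CR}. In one space variable there is an inverse scattering theory for the heat operator with a potential \cite{Wick}. Feizmohammadi \cite{Feiz} recovers smooth time-dependent leading coefficients from boundary data under a hypothesis on the diffusivity. All these results on time-dependent equations need a known or smooth principal part. For elliptic equations in the plane, smoothness was removed by Astala and P\"aiv\"arinta \cite{AP}. We know of no parabolic counterpart, even for a leading coefficient that is continuous in $(t,x)$.

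Our aim is to supply one. We assume only that $a$, $b$ and $1/b$ are bounded and measurable, and we obtain four results. First, the operators between depths, restricted to an arbitrarily short interval, determine the network on the whole line up to a change of the hidden coordinates (Theorem \ref{local}). Second, if the layers are standard on a half-line, the single {\it input--output operator} already determines the network in this sense (Theorem \ref{global}). In both cases $b$ is determined almost everywhere when $a=0$. Third, convex hidden features can be reconstructed by an explicit {\it inversion formula} (Theorem \ref{formula}). Fourth, temperature and heat flux at the end of a half-line determine a bounded measurable conductivity $\gamma(t,x)$ (Theorem \ref{calderon}).

The method comes from approximation theory. We interpolate hidden features by the images of the indicator functions of small cells. By total positivity \cite{KM}, the terms of the Newton formula for this interpolation are nonnegative. Its coefficients depend only on the observed data, so they can be combined with the Newton basis of a second network. Positivity is thereby transferred from one network to the other.

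Section 2 defines the networks. Section 3 contains two estimates for nonintersecting paths, and Section 4 proves convergence of the Newton formula. Section 5 deduces density and unique continuation. The inverse theorems are proved in Sections 6 and 7. Section 8 gives the inversion formula and the result on conductivities, and Section 9 discusses the meaning and the limits of the results.

\section{KKNO with Layer-Dependent Moments}

Fix a total depth $T>0$. All functions are real valued, $C_0=C_0(\R)$, and $\|\cdot\|$ is the supremum norm.

\begin{definition}
Borel functions $a,b$ on $[0,T]\times\R$ are {\it admissible moments} if, for some $\Lambda\ge1$,
\[
|a|\le\Lambda,\qquad \Lambda^{-1}\le b\le\Lambda .
\]
A {\it deep KKNO} with these moments consists, for large $n$, of the layers
\[
\mathcal L_{n,j}f(x)=\int_\R f\Big(x-\frac zn\Big)K_{n,j}(x,z)\,dz,\qquad 1\le j\le n^2T,
\]
where the $K_{n,j}(x,\cdot)$ are probability densities with uniformly bounded third absolute moments and
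\[
\int zK_{n,j}(x,z)\,dz=\frac{a(j/n^2,x)}n,\qquad \int z^2K_{n,j}(x,z)\,dz=b(j/n^2,x).
\]
\end{definition}

\begin{remark}
Gaussian kernels and averages over intervals both provide examples. Our second moment is normalized as in the Gaussian example of \cite{He}, and depth $t$ corresponds to $n^2t$ layers. With the second moment $b/n^2$ and the $nt$ layers used in the general statements of \cite{He}, the compositions would converge to the identity.
\end{remark}

The deep limit is conveniently described by random paths. Under $\PP_{t,x}$, the path $(X_r)_{0\le r\le t}$ starts at $X_t=x$ and runs toward depth $0$. Precisely, $Z_\sigma=X_{t-\sigma}$ solves
\[
dZ_\sigma=-a(t-\sigma,Z_\sigma)\,d\sigma+\sqrt{b(t-\sigma,Z_\sigma)}\,dB_\sigma .
\]
Martingales and stopping times always refer to this direction of travel. Put
\[
P_{t,s}f(x)=\E_{t,x}f(X_s),\qquad 0\le s\le t\le T .
\]
We call the family $P=(P_{t,s})$ the {\it network} with moments $a,b$. Its {\it input--output operator} is $P_{T,0}$, and $P_{t,0}f$ is the {\it hidden feature} of the input $f$ at depth $t$. We use the following known facts.

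\begin{proposition}\label{facts}
Let $a,b$ be admissible.

(i) The law $\PP_{t,x}$ exists and is unique. The paths, and finite systems of independent paths, have the strong Markov property. In particular $P_{t,r}P_{r,s}=P_{t,s}$.

(ii) For $f\in C_0$, the map $t\mapsto P_{t,s}f$ is continuous from $[s,T]$ to $C_0$.

(iii) If $f\in C_c^\infty(\R)$ and $h$ is bounded, Borel and compactly supported, then $u(t)=P_{t,s}f+\int_s^tP_{t,r}h(r)\,dr$ is the unique solution in $W^{1,2}_2((s,T)\times\R)$ of
\[
\partial_tu-\tfrac12b\,\partial_x^2u+a\,\partial_xu=h,\qquad u(s)=f .
\]

(iv) If $a,b$ are continuous, then $\mathcal L_{n,\lfloor n^2t\rfloor}\cdots\mathcal L_{n,\lfloor n^2s\rfloor+1}f\to P_{t,s}f$ locally uniformly for $f\in C_0$.
\end{proposition}

For (i) see \cite[Chapter 6 and Exercise 7.3.3]{SV}. Part (ii) follows from the H\"older estimate of \cite{KS} and the Gaussian tail bound for the paths. Part (iii) is the $L^2$ theory of \cite{KK} combined with the It\^o formula of \cite[Section 2.10]{Krylov}. For (iv) see \cite[Section 11.2]{SV}.

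A {\it solution on $[s,t]$} is a continuous function $u$ on $[s,t]\times\R$ such that $u(r)=P_{r,s}u(s)$ for $s\le r\le t$, with absolutely convergent integrals. Then $u(r,X_r)$ is a continuous martingale. Constants are solutions, and so is the function $x$ when $a=0$. Objects belonging to a second network carry a tilde.

\begin{definition}
Let $I\subset[0,T]$ be an interval. The networks $P$ and $\wt P$ are {\it conjugate on $I$} if there are increasing homeomorphisms $\phi_t$ of $\R$, with $\phi_t(x)$ continuous on $I\times\R$, such that
\begin{equation}\label{conj}
P_{t,s}(f\circ\phi_s)=(\wt P_{t,s}f)\circ\phi_t\qquad(f\in C_0,\ s,t\in I,\ s<t).
\end{equation}
\end{definition}

\begin{example}\label{gauge}
Let $\phi_t$ be a smooth family of diffeomorphisms that equal the identity outside a fixed bounded interval. By It\^o's formula, \eqref{conj} holds for the moments defined by
\[
\wt b(t,\phi_t(x))=b\,(\partial_x\phi)^2,\qquad
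\wt a(t,\phi_t(x))=\partial_t\phi+a\,\partial_x\phi-\tfrac12b\,\partial_x^2\phi .
\]
If $\phi_0$ and $\phi_T$ are the identity, then $P_{T,0}=\wt P_{T,0}$. Thus, when drift is allowed, a network can at best be recovered up to conjugacy.
\end{example}

\section{Total Positivity and Nonintersecting Paths}

In this section and the next we fix $s<t$ and place an absorbing wall at the origin. For $x\ge0$ put
\[
\tau=\sup\{r\le t:X_r<0\},\qquad Qf(x)=Q_{t,s}f(x)=\E_{t,x}[f(X_s);\,\tau\le s],
\]
where $\sup\emptyset=0$. Thus $\tau\le s$ means that the path is nonnegative on $[s,t]$. For a solution $u$ on $[s,t]$, optional stopping gives
\begin{equation}\label{stop}
u(t,x)=Q[u(s)](x)+\E_{t,x}[u(\tau,0);\,\tau>s],\qquad x\ge0 .
\end{equation}

Let $X^1,\dots,X^m$ be independent paths started at depth $t$ from $0\le y_1<\dots<y_m$. Let $\mathcal S$ be the event that they are nonnegative and pairwise distinct on $[s,t]$. The Karlin--McGregor formula \cite{KM} states that
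\begin{equation}\label{km}
\det\big[Qf_j(y_i)\big]_{i,j=1}^m=\E\Big[\det\big[f_j(X^i_s)\big]_{i,j=1}^m;\ \mathcal S\Big]
\end{equation}
whenever all $Q|f_j|(y_i)$ are finite. Indeed, exchanging the continuations of the first two paths that meet preserves the law and the nonnegativity of the system, and it changes the sign of the determinant. The same formula holds for $P_{t,s}$ without the condition of nonnegativity. If the $f_j$ live on disjoint intervals arranged in increasing order, the determinant on the right equals $\prod_if_i(X_s^i)$ on $\mathcal S$.

For a given $N$ we use the Kantorovich cells, their centers, and the images of their indicators:
\[
J_i=\Big(\frac{i-1}N,\frac iN\Big),\qquad x_i=\frac{i-1/2}N,\qquad \varphi_i=Q\one_{J_i},\qquad 1\le i\le N .
\]
Put $D_0=1$ and $D_n=\det[\varphi_j(x_i)]_{i,j=1}^n$ for $1\le n\le N$. All these objects depend on $N$. By \eqref{km}, $D_n$ is the probability that paths from $x_1,\dots,x_n$ stay nonnegative, do not meet, and end in $J_1,\dots,J_n$, respectively. In particular $D_n\ge D_N$.

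The next two lemmas compare the probability of avoiding collisions with and without room to spread out.

\begin{lemma}\label{lower}
For all large $N$ we have $D_N>0$, and $N^{-3}\log D_N\to0$ as $N\to\infty$.
\end{lemma}

\begin{proof}
Let $\rho\ge1$ be a smooth function on $[s,t]$ with $\rho(s)=\rho(t)=1$. The tubes $\{(r,x):x\in\rho(r)J_i\}$ are disjoint and lie in $x>0$. We estimate the probability that the path from $x_i$ stays in the $i$-th tube. This means that
\[
Y_r=2N\Big(\frac{X_r}{\rho(r)}-x_i\Big)
\]
stays in $(-1,1)$. Put $\kappa=2N/\rho$. Inside the tube $0<X/\rho<1$, so $Y$ has variance rate $\kappa^2b$ and drift of modulus at most $\kappa(\Lambda+\|\rho'\|)$. For large $N$ this bound is at most $\kappa^2$, uniformly in $i$.

Let $h(y)=(1-y^2)^2$. Since $h'(\pm1)=0$, $h''(\pm1)=8$ and $h>0$ on $(-1,1)$, there is $C=C(\Lambda)$ such that
\[
\tfrac12\beta h''-|h'|\ge-Ch\quad\text{on }[-1,1],\qquad \Lambda^{-1}\le\beta\le\Lambda .
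\]
Hence $h(Y_r)\exp(C\int_r^t\kappa^2)$, stopped on leaving the tube, is a submartingale. It starts at $1$ and vanishes at the exit. The path therefore stays in the tube with probability at least $\exp(-C\int_s^t\kappa^2)$. By independence,
\[
1\ge D_N\ge\exp\Big(-4CN^3\int_s^t\rho^{-2}\,dr\Big)
\]
for all large $N$. The integral can be made arbitrarily small by the choice of $\rho$.
\end{proof}

\begin{remark}\label{stay}
The same submartingale, with $Y=(X-x)/\varepsilon$ and small $\varepsilon$, shows that a path stays within $\varepsilon$ of its starting point $x$ with positive probability.
\end{remark}

\begin{lemma}\label{upper}
For each $L>0$ there is $c=c(L,\Lambda,t-s)>0$ with the following property. For all large $N$, the probability that $N$ independent paths stay in $[0,L]$ and do not meet on $[s,t]$ is at most $e^{-cN^3}$.
\end{lemma}

\begin{proof}
Put $\delta=8L/N$, and assume $2\Lambda\delta\le1$. The difference of two independent paths has variance rate at least $2/\Lambda$ and drift of modulus at most $2\Lambda$. Its martingale part is a time-changed Brownian motion. Within time $\delta^2$, that part reaches $-2\delta$ with probability at least some $p=p(\Lambda)\in(0,1)$, while the drift contributes at most $\delta$. So two paths at distance at most $\delta$ meet within time $\delta^2$ with probability at least $p$.

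Given $N\ge4$ points in $[0,L]$ in increasing order, pair the first with the second, the third with the fourth, and so on. At most $N/8$ pairs have a gap larger than $\delta$, so at least $N/4$ have a gap at most $\delta$. Given their positions, different pairs move independently. The probability of no meeting during the next time $\delta^2$ is thus at most $(1-p)^{N/4}$. Apply the Markov property on $\lfloor(t-s)/\delta^2\rfloor$ consecutive intervals of length $\delta^2$.
\end{proof}

\section{Newton-Type Theorem}

From now on $N$ is so large that $D_N>0$. For a function $F$ defined at the nodes, let $I_NF$ be the unique element of $\operatorname{span}\{\varphi_1,\dots,\varphi_N\}$ that agrees with $F$ at $x_1,\dots,x_N$. We shall evaluate $I_NF$ on $[1,\infty)$, outside the interval that contains the nodes.

Let $\Delta_n(F)$ be the determinant obtained from $D_n$ by replacing $\varphi_n$ with $F$. Let $W_n(x)$ be the one obtained by replacing $x_n$ with $x$. Newton's formula reads
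\begin{equation}\label{newton}
I_NF=\sum_{n=1}^N\frac{\Delta_n(F)}{D_{n-1}D_n}\,W_n .
\end{equation}
To verify it, let $S_n$ be the interpolant from $\operatorname{span}\{\varphi_1,\dots,\varphi_n\}$ at the first $n$ nodes, with $S_0=0$. The difference $S_n-S_{n-1}$ vanishes at $x_1,\dots,x_{n-1}$, so it is a multiple of $W_n$. At $x_n$ it equals $\Delta_n(F)/D_{n-1}$, and $W_n(x_n)=D_n$.

\begin{theorem}[Newton-type theorem]\label{thm:newton}
Let $f$ be a locally bounded Borel function that vanishes on $(-\infty,1)$ and satisfies $Q|f|<\infty$ on $[0,\infty)$.

(i) We have $W_n\ge0$ on $[1,\infty)$. If $f\ge0$, then $\Delta_n(Qf)\ge0$.

(ii) For every $x\ge1$,
\[
|Qf(x)-I_NQf(x)|\le Q|f|(x)\qquad\text{and}\qquad\lim_{N\to\infty}I_NQf(x)=Qf(x).
\]
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{km}. For (ii), let $\mathcal E$ be the event of probability $D_N$ described above for paths from $x_1,\dots,x_N$. Let $X$ be a further independent path from $x$. The quantity $D_N\,(Qf(x)-I_NQf(x))$ is the determinant of the functions $\varphi_1,\dots,\varphi_N,Qf$ at the points $x_1,\dots,x_N,x$. Hence \eqref{km} gives
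\begin{equation}\label{rem}
Qf(x)-I_NQf(x)=\frac1{D_N}\,\E\big[f(X_s);\ \mathcal E,\ X_r>X^N_r\text{ for all }r\in[s,t]\big].
\end{equation}
On this event $X$ is nonnegative, so the first assertion follows by independence.

Now fix $L>x$ and split the event according to whether $X$ exceeds $L$. If it does not, the other $N$ paths stay in $[0,L]$ without meeting. By independence and Lemma \ref{upper}, for large $N$,
\[
|Qf(x)-I_NQf(x)|\le\E_{t,x}\Big[|f(X_s)|;\ \tau\le s,\ \max_{[s,t]}X>L\Big]+\frac{e^{-cN^3}}{D_N}\sup_{[1,L]}|f| .
\]
The last term tends to $0$ as $N\to\infty$, by Lemma \ref{lower}. The first tends to $0$ as $L\to\infty$, by dominated convergence.
\end{proof}

\begin{remark}
The algebra in \eqref{newton} is that of generalized divided differences \cite{Muhl}. Expansions with positive terms go back to Bernstein's theorem on absolutely monotone functions and its extension to Chebyshev systems \cite{KZ}. The point of Theorem \ref{thm:newton} is that the remainder tends to zero on a whole half-line, although the moments have no regularity at all.
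\end{remark}

\section{Density and Unique Continuation}

A {\it window} is a nonempty open interval $K\subset\R$. An affine change of the variable $x$ preserves admissibility, so in all proofs we assume $(-1,1)\subset K$. Statements for $x\le-1$ follow from those for $x\ge1$ by reflection.

\begin{theorem}[Unique continuation]\label{ucp}
A solution $u$ on $[s,t]$, $s<t$, that vanishes on $[s,t]\times K$ vanishes identically.
\end{theorem}

\begin{proof}
By \eqref{stop}, $u(t)=Qf$ on $[0,\infty)$, where $f=u(s)\one_{[1,\infty)}$. This function vanishes at all nodes, so $I_NQf=0$. Theorem \ref{thm:newton} gives $u(t)=0$ on $[1,\infty)$, and reflection gives the rest. The same argument applies at every depth in $(s,t]$, and continuity covers the depth $s$.
\end{proof}

We next show that the wall can be built from operations inside the window. Let $\chi=\one_{(-1,0)}$, regarded also as a multiplication operator. Let $\Pi_k$ be increasing finite subsets of $(s,t)$ with dense union. For bounded Borel $f$, the Markov property gives
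\begin{equation}\label{wall}
\begin{split}
Q^{(k)}f(x)&:=\E_{t,x}\Big[f(X_s)\prod_{r\in\Pi_k}\big(1-\chi(X_r)\big)\Big]\\
&\phantom{:}=P_{t,s}f(x)+\sum_{m\ge1}(-1)^m\sum_{\substack{r_1>\dots>r_m\\ r_i\in\Pi_k}}
P_{t,r_1}\chi P_{r_1,r_2}\chi\cdots\chi P_{r_m,s}f(x).
\end{split}
\end{equation}
The product decreases to the indicator of the event that the path avoids $(-1,0)$ on $[s,t]$. Since the paths are continuous, we have, boundedly,
\begin{equation}\label{walllimit}
Q^{(k)}f\to Qf\ \text{ on }[0,\infty),\qquad
Q^{(k)}f\to0\ \text{ on }(-\infty,-1]\ \text{ if }f=0\text{ on }(-\infty,0).
\end{equation}

\begin{theorem}[Density theorem]\label{dense}
For $0<t\le T$, the functions $P_{t,r}g$ with $0<r<t$ and $g\in C_c(K)$ span a dense subspace of $C_0$.
\end{theorem}

\begin{proof}
Let $\nu$ be a finite signed measure that annihilates these functions. Then
\begin{equation}\label{annih}
\int P_{t,r}g\,d\nu=0\quad\text{for $0<r<t$ and all bounded Borel $g$ vanishing outside $K$.}
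\end{equation}
Letting $r\uparrow t$ with $g\in C_c(K)$ shows that $\nu$ vanishes on $K$.

Fix $s\in(0,t)$. By \eqref{annih}, $\nu$ annihilates every term of the double sum in \eqref{wall}. Hence \eqref{walllimit} gives
\begin{equation}\label{half}
\int_{[1,\infty)}Qf\,d\nu=\int P_{t,s}f\,d\nu
\end{equation}
for bounded Borel $f$ vanishing on $(-\infty,0)$. Taking $f=\one_{J_j}$, we find that $\int_{[1,\infty)}\varphi_j\,d\nu=0$ for all $j$ and $N$.

Now let $f$ be bounded, Borel and zero on $(-\infty,1)$. By Theorem \ref{thm:newton}, $Qf$ is a bounded pointwise limit on $[1,\infty)$ of linear combinations of the $\varphi_j$. So both sides of \eqref{half} are zero. Together with reflection and \eqref{annih}, this shows that $\int P_{t,s}f\,d\nu=0$ for every $f\in C_0$. Letting $s\uparrow t$ gives $\nu=0$.
\end{proof}

\begin{remark}
For measurable coefficients that do not depend on $t$, the stronger property of null controllability on a bounded interval was proved in \cite{AE}.
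\end{remark}

\section{Local Inverse Theorem}

We now compare two networks. They {\it have the same window data on $K$} if
\begin{equation}\label{data}
P_{t,s}g=\wt P_{t,s}g\quad\text{on }K,\qquad g\in C_c(K),\quad 0\le s<t\le T .
\end{equation}
Equality then holds for all bounded Borel $g$ vanishing outside $K$.

\begin{theorem}[Local inverse theorem]\label{local}
Let $P$ and $\wt P$ have admissible moments, and let $K$ be a window.

(i) If they have the same window data on $K$, then they are conjugate on $(0,T]$ by homeomorphisms $\phi_t$ that equal the identity on $K$.

(ii) If in addition $a=\wt a=0$, then $b=\wt b$ almost everywhere on $(0,T)\times\R$.
\end{theorem}

We assume \eqref{data} for the rest of this section. The following lemma is the central step. Its hypothesis concerns the sign of $f$, and its conclusion concerns $\wt f$, whose sign is unknown outside the window.

\begin{lemma}[Transfer of positivity]\label{transfer}
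Fix $s<t$.

(i) We have $Qg=\wt Qg$ on $(0,1)$ if $g\equiv1$, and also if $g$ is bounded, Borel and zero outside $[0,1)$.

(ii) Let $f,\wt f$ be bounded Borel functions with $f=\wt f$ on $[0,1)$ and $Qf=\wt Q\wt f$ on $(0,1)$. If $f\ge0$, then $\wt Q\wt f\ge0$ on $[1,\infty)$.
\end{lemma}

\begin{proof}
For such $g$ and for $x\in(0,1)$, each term of the expansion \eqref{wall} of $Q^{(k)}g(x)$ is determined by the window data. Here we use $P_{r,s}1=1$ when $g\equiv1$. So (i) follows from \eqref{walllimit}.

For (ii), write $f=f_0+f_1$ and $\wt f=f_0+\wt f_1$ on $[0,\infty)$, where $f_0=f\one_{[0,1)}$ and $f_1,\wt f_1$ vanish on $(-\infty,1)$. By (i), we have $\varphi_j=\wt\varphi_j$ and $Qf_1=\wt Q\wt f_1$ at all nodes. Therefore $\wt D_n=D_n$ and $\wt\Delta_n(\wt Q\wt f_1)=\Delta_n(Qf_1)$. Theorem \ref{thm:newton}(ii), applied to $\wt P$, gives
\[
\wt Q\wt f_1(x)=\lim_{N\to\infty}\sum_{n=1}^N\frac{\Delta_n(Qf_1)}{D_{n-1}D_n}\,\wt W_n(x),\qquad x\ge1 .
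\]
By Theorem \ref{thm:newton}(i), $\Delta_n(Qf_1)\ge0$ in the first network and $\wt W_n(x)\ge0$ in the second. Since also $\wt Qf_0\ge0$, the result follows.
\end{proof}

A {\it matched pair starting at $r$} is a pair $u(t)=P_{t,r}f$, $\wt u(t)=\wt P_{t,r}\wt f$, with $f,\wt f\in C_0$, such that $u=\wt u$ on $[r,T]\times K$. By \eqref{data}, every $f=\wt f\in C_c(K)$ gives a matched pair.

\begin{lemma}\label{norms}
A matched pair starting at $r$ satisfies $\|u(t)\|=\|\wt u(t)\|$ for $r<t\le T$.
\end{lemma}

\begin{proof}
Let $r\le s<t$ and $M=\|u(s)\|$. For $x\in(0,1)$ the law of $\tau$ is the same in both networks. This follows from Lemma \ref{transfer}(i), because $\PP_{t,x}(\tau\le\sigma)=Q_{t,\sigma}1(x)$ for $\sigma<t$. Hence \eqref{stop} gives $Q[u(s)]=\wt Q[\wt u(s)]$ on $(0,1)$.

Apply Lemma \ref{transfer}(ii) to $M\pm u(s)$ and $M\pm\wt u(s)$. We obtain $|\wt Q[\wt u(s)]|\le M\,\wt Q1$ on $[1,\infty)$. Moreover, $|\wt u(\sigma,0)|=|u(\sigma,0)|\le M$ for $\sigma\ge s$. Formula \eqref{stop} for $\wt P$ now gives
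\[
|\wt u(t,x)|\le M\,\wt\PP_{t,x}(\tau\le s)+M\,\wt\PP_{t,x}(\tau>s)=M,\qquad x\ge1 .
\]
The same bound holds for $x\le-1$ by reflection, and on $K$ because $\wt u=u$ there. Thus $\|\wt u(t)\|\le\|u(s)\|$. Let $s\uparrow t$, using Proposition \ref{facts}(ii), and then exchange the two networks.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
(i) Fix $t\in(0,T]$. The values $(u(t),\wt u(t))$ of all matched pairs starting before $t$ form a linear subspace of $C_0\times C_0$. By Lemma \ref{norms}, this subspace is the graph of a linear isometry. By Theorem \ref{dense}, its domain and range are dense. It therefore extends to a surjective linear isometry $V_t$ of $C_0$ with
\begin{equation}\label{V}
V_t\wt u(t)=u(t)\quad\text{for every matched pair starting before }t .
\end{equation}
The Banach--Stone theorem gives $V_tf=\epsilon_t\,f\circ\phi_t$, where $\phi_t$ is a homeomorphism of $\R$ and $\epsilon_t$ is a constant sign. By \eqref{V} and density, $V_tf=f$ on $K$ for every $f\in C_0$. Hence $\epsilon_t=1$ and $\phi_t$ is the identity on $K$. In particular, $\phi_t$ is increasing.

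For $0<s<t$, the identity $P_{t,s}V_s=V_t\wt P_{t,s}$ holds on the functions $\wt u(s)$ coming from matched pairs that start before $s$. By density it holds on $C_0$, and this is \eqref{conj}. For such a pair and all $t$ near $s$,
\begin{equation}\label{cont}
\|V_t\wt u(s)-V_s\wt u(s)\|\le\|\wt u(s)-\wt u(t)\|+\|u(t)-u(s)\| .
\end{equation}
So $t\mapsto f\circ\phi_t$ is continuous from $(0,T]$ to $C_0$ for every $f\in C_0$. It follows that $\phi_t(x)$ is jointly continuous.

(ii) Equation \eqref{conj} is an identity between probability measures, so it applies to the integrable function $f(y)=y$. Since $\wt a=0$, it gives $P_{t,s}\phi_s=\phi_t$. Since $a=0$, the function $\phi_t(x)-x$ is a solution for $P$ on each interval $[s,T]$ with $0<s<T$. It vanishes on the window, and hence everywhere by Theorem \ref{ucp}. Thus $P_{t,s}=\wt P_{t,s}$ for $s>0$.

Let $\zeta\in C_c^\infty((0,T)\times\R)$. By Proposition \ref{facts}(iii),
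\[
\zeta(t)=\int_0^tP_{t,r}\big(\partial_r\zeta-\tfrac12b\,\partial_x^2\zeta\big)(r)\,dr,
\]
and the same holds with $\wt b$. So $\int_0^tP_{t,r}h(r)\,dr=0$ for all $t$, where $h=(b-\wt b)\partial_x^2\zeta$. The same proposition gives $h=0$ almost everywhere. As $\zeta$ is arbitrary, $b=\wt b$ almost everywhere.
\end{proof}

\begin{remark}
The theorem applies to any subinterval of $[0,T]$. Window data on a short range of depths therefore determine the layers in that range on the whole line. The passage from an intertwining isomorphism to a map of the underlying spaces is in the spirit of Arendt \cite{Arendt}. There the existence of an order isomorphism is a hypothesis, whereas here it is deduced from the data.
\end{remark}

\section{Inverse Theorem for the Input--Output Operator}

The operator $P_{T,0}$ cannot detect how the depth is parametrized. If $\theta$ is an increasing diffeomorphism of $[0,T]$, then the moments $\theta'(t)a(\theta(t),x)$ and $\theta'(t)b(\theta(t),x)$ give the same operator. The following normalization removes this freedom.

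\begin{definition}
A network is {\it standard on $(-\infty,x_0]$} if $a(t,x)=0$ and $b(t,x)=1$ for $x\le x_0$.
\end{definition}

Nothing beyond admissibility is required for $x>x_0$.

\begin{theorem}[Inverse theorem for deep KKNO]\label{global}
Let $P$ and $\wt P$ have admissible moments and be standard on $(-\infty,x_0]$.

(i) We have $P_{T,0}=\wt P_{T,0}$ if and only if the networks are conjugate on $[0,T]$ with $\phi_0=\phi_T=\mathrm{id}$.

(ii) If $a=\wt a=0$, then $P_{T,0}=\wt P_{T,0}$ if and only if $b=\wt b$ almost everywhere on $(0,T)\times\R$.
\end{theorem}

We shall show that the input--output operator determines the window data. For this we use a classical property of the heat equation twice.

\begin{lemma}\label{heat}
Let $w$ be bounded and continuous on $[0,t]\times(-\infty,c]$, with $\partial_rw=\frac12\partial_x^2w$ in the interior. If $w(0,\cdot)=w(t,\cdot)=0$, then $w=0$.
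\end{lemma}

\begin{proof}
The solution formula for the half-line gives
\[
0=w(t,c-y)=\frac y{\sqrt{2\pi}}\int_0^t(t-r)^{-3/2}e^{-y^2/(2(t-r))}\,w(r,c)\,dr,\qquad y>0 .
\]
After the substitution $\lambda=1/(2(t-r))$, the integral is a Laplace transform evaluated at $y^2$. Hence $w(\cdot,c)=0$, and $w=0$ by the maximum principle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{global}]
Sufficiency follows from \eqref{conj} in (i), and from Proposition \ref{facts}(iii) in (ii). Suppose that $P_{T,0}=\wt P_{T,0}$. Translate so that $x_0=1$, and put $K=(-\infty,1)$.

For $f\in C_0$, Lemma \ref{heat} applies to $P_{r,0}f-\wt P_{r,0}f$ on $[0,T]\times(-\infty,1]$. Therefore
\begin{equation}\label{first}
P_{t,0}f=\wt P_{t,0}f\quad\text{on }K,\qquad f\in C_0,\quad 0\le t\le T .
\end{equation}
Next fix $t>0$, $x\in K$ and $g\in C_c^\infty(K)$. Define
\[
w(r,y)=\E_{t,x}\,g(X_r-y)-\wt\E_{t,x}\,g(X_r-y),\qquad 0\le r\le t,\quad y\le0 .
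\]
The function $g(\cdot-y)$ is supported where both networks are standard, so It\^o's formula gives $-\partial_rw=\frac12\partial_y^2w$. We have $w(t,\cdot)=0$ by definition and $w(0,\cdot)=0$ by \eqref{first}. Lemma \ref{heat}, with time reversed, gives $w=0$. Taking $y=0$ and using the density of $C_c^\infty(K)$ in $C_c(K)$, we obtain \eqref{data}.

Theorem \ref{local} now proves (ii) and provides a conjugacy on $(0,T]$. It remains to treat the endpoints. By \eqref{first}, $(P_{t,0}f,\wt P_{t,0}f)$ is a matched pair for every $f\in C_0$. So \eqref{V} gives
\[
P_{t,0}f=(\wt P_{t,0}f)\circ\phi_t .
\]
This is \eqref{conj} for $s=0$ with $\phi_0=\mathrm{id}$. Continuity at $t=0$ follows as in \eqref{cont}.

For $t=T$, the last identity says that the laws of $X_0$ under $\PP_{T,x}$ and $\PP_{T,\phi_T(x)}$ coincide. But distinct starting points give distinct laws. Indeed, apply the Karlin--McGregor formula for $P_{T,0}$ to the two points and to the indicators of disjoint intervals around them. The resulting $2\times2$ determinant is positive by Remark \ref{stay}. Hence $\phi_T=\mathrm{id}$.
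\end{proof}

By Proposition \ref{facts}(iv), the theorem has the following meaning for the operators $\mathcal L_{n,j}$.

\begin{corollary}
Consider two deep KKNO without drift whose second moments $b,\wt b$ are continuous, admissible, and equal to $1$ for $x\le x_0$. Put $m=\lfloor n^2T\rfloor$. If
\[
\mathcal L_{n,m}\cdots\mathcal L_{n,1}f-\wt{\mathcal L}_{n,m}\cdots\wt{\mathcal L}_{n,1}f\to0
\]
pointwise for every $f\in C_0$, then $b=\wt b$. In particular, the limiting hidden features agree at every depth.
\end{corollary}

\section{Inversion Formula and the Parabolic Calder\'on Problem}

\subsection{Reconstruction of Convex Features}

The Newton formula also gives a constructive result. Assume that $a=0$ and $(-1,1)\subset K$. For a solution $v$ on $[s,t]$ put $F_v=Q[v(s)\one_{[1,\infty)}]$. By \eqref{stop},
\[
F_v(x)=v(t,x)-Q[v(s)\one_{[0,1)}](x)-\E_{t,x}[v(\tau,0);\,\tau>s].
\]
In view of \eqref{wall} and \eqref{walllimit}, the numbers $\Delta_n(F_v)$ can thus be computed from the window data and the values of $v$ on $[s,t]\times K$.

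For a solution $q$, let $\mathcal A$ be the set of affine functions $\ell$ such that
\[
\ell\le q(s)\ \text{ on }[0,1),\qquad \Delta_n(F_\ell)\le\Delta_n(F_q)\ \text{ for all $N$ with $D_N>0$ and all $n\le N$}.
\]
Put $\Gamma_{t,s}(x)=\sup_{\ell\in\mathcal A}\ell(x)$. This is the value of a linear program in two unknowns that involves only observations in the window.

\begin{theorem}[Inversion formula]\label{formula}
If $q$ is a solution on $[s,t]$ and $q(s)$ is convex, then
\[
q(s,x)\le\Gamma_{t,s}(x)\le q(t,x),\qquad x\ge1 .
\]
In particular, if $q(r)=P_{r,0}f$ for a convex input $f$ of polynomial growth, then $q(t,x)=\lim_{s\uparrow t}\Gamma_{t,s}(x)$ for $t>0$ and $x\ge1$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:newton}(i), every supporting line of $q(s)$ belongs to $\mathcal A$. This proves the first inequality.

Now let $\ell\in\mathcal A$ and $v=q-\ell$. Then $v(s)\ge0$ on $[0,1)$, and Jensen's inequality gives $v(r,0)\ge v(s,0)\ge0$ for $r\ge s$. All $\Delta_n(F_v)$ are nonnegative, so $F_v\ge0$ on $[1,\infty)$ by Theorem \ref{thm:newton}. Formula \eqref{stop} gives $v(t,x)\ge0$ for $x\ge1$, which is the second inequality.

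For the last assertion, $q$ is continuous by Proposition \ref{facts}(ii), truncation and the Gaussian tail bound. Each $q(s)$ is convex by the Karlin--McGregor formula for $P_{s,0}$ applied to the three functions $1,x,f$.
\end{proof}

\subsection{Measurable Time-Dependent Conductivities}

Let $\Omega$ be the half-line $(0,\infty)$ or a bounded interval $(0,L)$. Let $\gamma$ be measurable on $(0,T)\times\Omega$ and bounded between positive constants. Consider the weak solutions
\[
v\in L^2(0,T;H^1(\Omega))\cap C([0,T];L^2(\Omega)),\qquad \partial_tv=\partial_x(\gamma\,\partial_xv),\qquad v(0)=0 .
\]
The {\it Cauchy data} of $v$ are its trace on $(0,T)\times\partial\Omega$ and its flux there. The flux is the functional
\[
\zeta\mapsto\int_0^T\!\!\int_\Omega(\gamma\,\partial_xv\,\partial_x\zeta-v\,\partial_t\zeta)\,dx\,dt,\qquad\zeta\in C_c^\infty((0,T)\times\R),
\]
which depends only on the boundary values of $\zeta$. Let $\mathcal C(\gamma)$ be the set of all these Cauchy data.

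\begin{theorem}[Parabolic Calder\'on problem]\label{calderon}
If $\mathcal C(\gamma)=\mathcal C(\wt\gamma)$, then $\gamma=\wt\gamma$ almost everywhere on $(0,T)\times\Omega$.
\end{theorem}

\begin{proof}
Choose Borel representatives and extend both conductivities by $1/2$ outside $\Omega$. Consider the networks without drift that have $b=2\gamma$ and $\wt b=2\wt\gamma$. Let $K=(-\infty,0)$, $g\in C_c^\infty(K)$ and $0\le s<T$. Put $u(t)=P_{t,s}g$ and $\wt u(t)=\wt P_{t,s}g$. By Proposition \ref{facts}(iii), $v=\partial_xu$ is the energy solution of $\partial_tv=\partial_x(\gamma\partial_xv)$ on $(s,T)\times\R$ with $v(s)=g'$. The same holds for $\partial_x\wt u$ with $\wt\gamma$.

Restrict $v$ to $\Omega$ and extend it by zero to $t<s$. By hypothesis, there is a solution $v^*$ for $\wt\gamma$ with the same Cauchy data. Its trace vanishes for $t<s$, so $v^*=0$ for $t\le s$ by the energy identity. The function equal to $v^*$ in $\Omega$ and to $v$ outside $\Omega$ is then an energy solution for $\wt\gamma$ on $(s,T)\times\R$ with initial value $g'$. By uniqueness, it equals $\partial_x\wt u$.

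Thus $\partial_xu=\partial_x\wt u$ on $K$. Both $u$ and $\wt u$ vanish at $-\infty$, so $u=\wt u$ on $K$. This is \eqref{data}, and Theorem \ref{local}(ii) completes the proof.
\end{proof}

\section{Neural Network Interpretation and Comparisons}

\subsection{Depth Is Not Redundant}

A composition of linear layers is again linear, and one might expect it to forget its factors. Theorem \ref{global} shows that this does not happen for deep KKNO without drift that are standard on a half-line. For example, let
\[
P_{T,0}=e^{t_kA_k}\cdots e^{t_1A_1},\qquad A_j=\tfrac12b_j(x)\partial_x^2,\qquad t_j>0,
\]
where consecutive $b_j$ differ on a set of positive measure. Then this one operator determines the number of blocks, their order, their depths and their coefficients. If $k\ge2$, no network of the same class with identical layers computes it. When drift is allowed, the only redundancy is a relabeling of the hidden coordinates, as in Example \ref{gauge}.

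\subsection{Comparison with Earlier Inverse Theorems}

Finite analogues are the recovery of the factors of a totally positive matrix from its minors \cite{BFZ} and the recovery of a critical circular planar resistor network \cite{CIM}. In those problems the underlying finite graph is prescribed. Dupire's formula \cite{Dup} recovers a time-dependent diffusion coefficient from a solution known at all positions and all times. Here no hidden feature is observed in Theorem \ref{global}, and only a window is observed in Theorem \ref{local}. The closest continuous results are listed below.

{\footnotesize
\begin{center}
\begin{tabular}{l|c|c|c}
Result & Unknown & Depends on $t$ & Leading coefficient\\
\hline
Krein (see \cite{DM}) & string & no & rough\\
Astala--P\"aiv\"arinta \cite{AP} & planar conductivity & no (elliptic) & measurable\\
Wickerhauser \cite{Wick} & potential & yes & constant\\
Feizmohammadi \cite{Feiz} & conductivity, capacity & yes & smooth, with a further hypothesis\\
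This paper & diffusion or conductivity in one variable & yes & measurable
\end{tabular}
\end{center}
}

\subsection{Scope of the Results}

The proofs use the order of the real line, and we make no claim in several variables. There, unique continuation can fail even for H\"older coefficients \cite{Miller}. The theorems concern the deep limit, which depends on the kernels only through their first two moments. We prove no stability estimate. Finally, we leave open whether, without any standard half-line, the input--output operator of a network without drift determines it up to a reparametrization of depth.

\begin{thebibliography}{99}

\bibitem{AR} A.-M. Acu, I. Ra\c sa, Neural network operators, shape properties, iteration and associated Markov chains, arXiv:2611.36527.

\bibitem{ABJN} G. S. Alberti, D. Barnes, A. Jambhale, R. Nickl, On low frequency inference for diffusions without the hot spots conjecture, arXiv:2410.19393.

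\bibitem{AE} G. Alessandrini, L. Escauriaza, Null-controllability of one-dimensional parabolic equations, {\it ESAIM Control Optim. Calc. Var.} 14 (2008), 284--293.

\bibitem{AC} F. Altomare, M. Campiti, {\it Korovkin-Type Approximation Theory and Its Applications}, de Gruyter, 1994.

\bibitem{Arendt} W. Arendt, Does diffusion determine the body?, {\it J. Reine Angew. Math.} 550 (2002), 97--123.

\bibitem{AP} K. Astala, L. P\"aiv\"arinta, Calder\'on's inverse conductivity problem in the plane, {\it Ann. of Math.} 163 (2006), 265--299.

\bibitem{BFZ} A. Berenstein, S. Fomin, A. Zelevinsky, Parametrizations of canonical bases and totally positive matrices, {\it Adv. Math.} 122 (1996), 49--149.

\bibitem{CR} P. Caro, A. Ruiz, An inverse problem for data-driven prediction in quantum mechanics, {\it J. Math. Phys.} 65 (2024).

\bibitem{CIM} E. B. Curtis, D. Ingerman, J. A. Morrow, Circular planar graphs and resistor networks, {\it Linear Algebra Appl.} 283 (1998), 115--150.

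\bibitem{Dup} B. Dupire, Pricing with a smile, {\it Risk} 7 (1994), 18--20.

\bibitem{DM} H. Dym, H. P. McKean, {\it Gaussian Processes, Function Theory, and the Inverse Spectral Problem}, Academic Press, 1976.

\bibitem{Fef} C. Fefferman, Reconstructing a neural net from its output, {\it Rev. Mat. Iberoamericana} 10 (1994), 507--555.

\bibitem{Feiz} A. Feizmohammadi, An inverse boundary value problem for isotropic nonautonomous heat flows, {\it Math. Ann.} 388 (2024).

\bibitem{GHR} E. Gobet, M. Hoffmann, M. Rei\ss, Nonparametric estimation of scalar diffusions based on low frequency data, {\it Ann. Statist.} 32 (2004), 2223--2253.

\bibitem{He} T.-X. He, Kantorovich--kernel neural operators: approximation theory, asymptotics, and neural network interpretation, arXiv:2603.26418.

\bibitem{Isakov} V. Isakov, Completeness of products of solutions and some inverse problems for PDE, {\it J. Differential Equations} 92 (1991), 305--316.

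\bibitem{KM} S. Karlin, J. McGregor, Coincidence probabilities, {\it Pacific J. Math.} 9 (1959), 1141--1164.

\bibitem{KZ} S. Karlin, Z. Ziegler, Generalized absolutely monotone functions, {\it Israel J. Math.} 3 (1965), 173--180.

\bibitem{KK} D. Kim, N. V. Krylov, Parabolic equations with measurable coefficients, {\it Potential Anal.} 26 (2007), 345--361.

\bibitem{Krylov} N. V. Krylov, {\it Controlled Diffusion Processes}, Springer, 1980.

\bibitem{KS} N. V. Krylov, M. V. Safonov, A certain property of solutions of parabolic equations with measurable coefficients, {\it Math. USSR-Izv.} 16 (1981), 151--164.

\bibitem{Miller} K. Miller, Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with H\"older continuous coefficients, {\it Arch. Rational Mech. Anal.} 54 (1974), 105--117.

\bibitem{Muhl} G. M\"uhlbach, A recurrence formula for generalized divided differences and some applications, {\it J. Approx. Theory} 9 (1973), 165--172.

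\bibitem{Nickl} R. Nickl, Consistent inference for diffusions from low frequency measurements, {\it Ann. Statist.} 52 (2024); arXiv:2210.13008.

\bibitem{SS} M. Sharma, U. Singh, Some density results by deep Kantorovich type neural network operators, {\it J. Math. Anal. Appl.} 533 (2024), 128009.

\bibitem{SV} D. W. Stroock, S. R. S. Varadhan, {\it Multidimensional Diffusion Processes}, Springer, 1979.

\bibitem{Wick} M. V. Wickerhauser, Inverse scattering for the heat operator and evolutions in $2+1$ variables, {\it Comm. Math. Phys.} 108 (1987), 67--89.

\end{thebibliography}
\end{document}
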